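\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\mathbf{d}}

\newtheorem{theor}{Theorem}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{defin}[theor]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theor]{Remark}

\title{A Short Proof of the Equivalence between Real Phase Retrieval and Two-Point Sorting Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balan and Tsoukanis proved that a real frame does phase retrieval on $\R^d/O(1)$ exactly when its sorting encoder is injective on $\R^{2\times d}/S_2$. This note proves their theorem in a few lines from the definitions, by testing one row at a time. No formula for the sorting map is used, and no linear operator is inverted. We also obtain their optimal Lipschitz constants and optimizers from a single identity that covers both encoders.
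\end{abstract}

\section{Introduction}

Phase retrieval is the task of recovering a vector from the magnitudes of linear measurements. Its frame-theoretic form goes back to \cite{BCE}, and its stability in the real case was worked out in \cite{BCMN,BW,BZ}.

Throughout, $A\in\R^{d\times D}$ is an arbitrary matrix with columns $a_1,\dots,a_D$, and $[D]=\{1,\dots,D\}$. The group $O(1)=\{\pm1\}$ acts on $H=\R^d$ with orbits $[x]=\{x,-x\}$. The map
\begin{equation}
\alpha_A(x)=\big(|\ip{x}{a_k}|\big)_{k\in[D]}
\end{equation}
is constant on orbits, so it is defined on $\hat H=H/O(1)$.

\begin{defin}
The columns of $A$ are a \emph{phase retrievable frame} when $\alpha_A(x)=\alpha_A(y)$ forces $[x]=[y]$.
\end{defin}

A second encoder comes from learning on graphs, where the order of the data points carries no information. Let $S_n$ permute the rows of matrices in $V=\R^{n\times d}$, write $[X]$ for the orbit of $X$, and put $\hat V=V/S_n$. Balan, Haghani and Singh \cite{BHS} studied the invariant map
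\begin{equation}
\beta_A(X)={\downarrow}(XA)\in\R^{n\times D},
\end{equation}
where $\downarrow$ arranges each column in decreasing order.

\begin{defin}
The matrix $A$ is a \emph{universal key} for $\R^{n\times d}$ when $\beta_A(X)=\beta_A(Y)$ forces $[X]=[Y]$.
\end{defin}

The question of when projections determine a finite set of points is much older \cite{Renyi,Heppes}. For the number of projections required, see \cite{MPS,DWTLB,LS}.

Balan and Tsoukanis \cite{BT} showed that the two definitions agree for $n=2$, and that the two encoders have the same optimal Lipschitz constants. The equivalence is quoted in \cite{BTW,DWTLB,LS}, and the proof in \cite{BT} is the only earlier one we know. It expresses $\max$ and $\min$ through sums and absolute values. This splits $\beta_A$ into a linear encoder of the sum of the rows and a phaseless encoder of their difference. The two parts are inverted separately, and the results are then recombined.

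The aim of this note is to prove both results without that decomposition. The proofs of Theorems~\ref{th:main} and~\ref{th:lip} rely on no cited result.

\section{Main Results}

From now on $n=2$, and $(x_1;x_2)$ denotes the matrix with rows $x_1^T$ and $x_2^T$. Its orbit is determined by the set $\{x_1,x_2\}$, since a one-element set can only come from a repeated row.

\begin{theor}[{\cite[Theorem 3]{BT}}]\label{th:main}
For every $A\in\R^{d\times D}$, these two conditions are equivalent:
\begin{enumerate}
\item $\alpha_A$ is injective on $\R^d/O(1)$;
\item $\beta_A$ is injective on $\R^{2\times d}/S_2$.
\end{enumerate}
\end{theor}

\begin{rem}
Condition 1) says that a point lies in the pair $\{y,-y\}$ as soon as each of its projections lies in the corresponding projection of that pair. This property survives translation, and every pair is a translate of some $\{y,-y\}$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th:main}]
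$(1)\to(2)$: Let $\beta_A(X)=\beta_A(Y)$. Write the rows of $Y$ as $c\pm y$, and let $x$ be any row of $X$. For each $k$, the number $\ip{x}{a_k}$ is an entry of $Ya_k$, so it equals $\ip{c}{a_k}\pm\ip{y}{a_k}$, with a sign depending on $k$. Thus
\[
\alpha_A(x-c)=\alpha_A(y),
\]
and by 1), $x=c\pm y$ is a row of $Y$. By symmetry, every row of $Y$ is a row of $X$. Hence $[X]=[Y]$.

\smallskip
$(2)\to(1)$: If $\alpha_A(x)=\alpha_A(y)$, then $(x;-x)a_k$ and $(y;-y)a_k$ agree up to order for each $k$. By 2), $\{x,-x\}=\{y,-y\}$.
\end{proof}

\begin{cor}[{\cite[Corollaries 5 and 6]{BT}}]\label{cor:size}
A universal key for $\R^{2\times d}$ has at least $2d-1$ columns. A key with exactly $2d-1$ columns is universal if and only if it has full spark, that is, any $d$ of its columns are independent.
\end{cor}

\begin{proof}
By \cite{BCE}, or by Remark~\ref{rem:cp} below, $\alpha_A$ is injective if and only if $A$ has the \emph{complement property}: whenever the columns are split into two parts, at least one part spans $\R^d$. If $D\le 2d-2$, both parts can have fewer than $d$ columns. If $D=2d-1$, one part always has at least $d$ columns, so full spark suffices. It is also necessary, because the $d-1$ columns outside a given set of $d$ cannot span.
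\end{proof}

\begin{rem}
The test matrices $(x;-x)$ in $(2)\to(1)$ are those of \cite{BT}. The saving is in $(1)\to(2)$. The midpoint $c$ only serves to name the rows of $Y$, and it is never compared with the midpoint of $X$. So we need neither the identities for $\max$ and $\min$, nor the injectivity of the analysis operator $x\mapsto A^Tx$, nor the two linear systems that recover the rows from their sum and difference.

Following one point through all the projections is a classical device \cite{Renyi,Heppes}, used for sorting encoders in \cite[Theorem 4]{DWTLB} and \cite[Lemma 2.6]{LS}. There it is combined with a count of directions in general position. Here the condition on the single point is itself a phase retrieval equation, so neither counting nor the complement property enters the proof of Theorem~\ref{th:main}.
\end{rem}

\begin{rem}
The argument gives a membership test. If $\alpha_A$ is injective, then $x\in\R^d$ is a row of $Y$ if and only if $\ip{x}{a_k}$ occurs in column $k$ of $\beta_A(Y)$ for every $k$. One does not have to exhibit a second row that accounts for the remaining entries.
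\end{rem}

We turn to the quantitative result of \cite{BT}. Matrices carry the Frobenius norm, and each quotient space carries the metric $\dist([X],[Y])=\min_g\norm{X-gY}$, where $g$ runs over the group. For $I\subset[D]$, let $A[I]$ consist of the columns indexed by $I$. For a matrix $M$ with $d$ rows, the singular values $\sigma_1(M)$ and $\sigma_d(M)$ are the maximum and minimum of $\norm{v^TM}$ over unit vectors $v\in\R^d$. In particular, $\sigma_d(M)>0$ exactly when the columns of $M$ span $\R^d$. Working row by row gives
\begin{equation}\label{eq:sv}
\sigma_d(M)\norm{Z}\le\norm{ZM}\le\sigma_1(M)\norm{Z}
\end{equation}
for every matrix $Z$ with $d$ columns.

\begin{theor}[{cf.\ \cite[Theorem 10]{BT}}]\label{th:lip}
For every $A\in\R^{d\times D}$, the maps $\alpha_A$ on $\hat H$ and $\beta_A$ on $\hat V$ both have the optimal lower and upper Lipschitz constants
\begin{align}
A_0&=\min_{I\subset[D]}\sqrt{\sigma_d^2(A[I])+\sigma_d^2(A[I^c])},\label{eq:A0}\\
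B_0&=\sigma_1(A).\nonumber
\end{align}
Let $I_0$ attain the minimum in \eqref{eq:A0}, and let the unit vectors $u$, $u_1$, $u_2$ attain $\sigma_1(A)$, $\sigma_d(A[I_0])$, $\sigma_d(A[I_0^c])$, respectively. The constants are attained by the following pairs, each at positive distance:
\begin{enumerate}
\item $B_0$ by $u$ and $0$ for $\alpha_A$, and by $(u;0)$ and $(0;0)$ for $\beta_A$;
\item $A_0$ by $u_1+u_2$ and $u_1-u_2$ for $\alpha_A$, and by $(u_1+u_2;0)$ and $(u_1;u_2)$ for $\beta_A$.
\end{enumerate}
In particular, if either map is injective, then $A_0>0$ and both are bi-Lipschitz.
\end{theor}

\begin{rem}
For $\alpha_A$ the constants and optimizers are due to \cite{BW,BZ}; see also \cite{BCMN}. For $\beta_A$ they are due to \cite{BT}, where the two maps are treated separately and the lower bound for $\beta_A$ passes through the decomposition. The proof below is the familiar partition argument for $\alpha_A$, arranged so that it applies unchanged to $\beta_A$. Its starting point \eqref{eq:fold} is the smallest case of the rearrangement inequality, and is a standard fact about reflections (see, e.g., \cite{MP}).
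\end{rem}

\begin{proof}[Proof of Theorem \ref{th:lip}]
Regard vectors of $H$ as one-row matrices. Let $(f,s,R)$ be either $(\alpha_A,|\cdot|,-1)$ or $(\beta_A,\downarrow,P)$, where $P$ exchanges the two rows. In both cases column $k$ of $f(X)$ is $s(Xa_k)$, and
\begin{equation}\label{eq:fold}
\norm{s(p)-s(q)}=\min\big(\norm{p-Rq},\norm{p-q}\big).
\end{equation}
Indeed, neither side changes when $R$ is applied to $p$ or to $q$, so we may take $p=s(p)$ and $q=s(q)$. Then $\norm{p-Rq}^2-\norm{p-q}^2$ equals $4pq\ge0$ in the first case and $2(p_1-p_2)(q_1-q_2)\ge0$ in the second.

Given $X$ and $Y$, put $U=X-RY$ and $W=X-Y$. Their distance in the quotient is $\delta=\min(\norm{U},\norm{W})$. Square \eqref{eq:fold} at $p=Xa_k$, $q=Ya_k$ and sum over $k$. Choosing one of the two terms for each $k$ amounts to choosing a set $I\subset[D]$, so
\begin{multline}\label{eq:key}
\norm{f(X)-f(Y)}^2\\
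=\min_{I\subset[D]}\Big(\norm{UA[I]}^2+\norm{WA[I^c]}^2\Big).
\end{multline}

\begin{enumerate}
\item Upper constant. By \eqref{eq:sv}, the choices $I=[D]$ and $I=\emptyset$ show that \eqref{eq:key} is at most $B_0^2\delta^2$. For the pairs in part 1) we have $U=W=X$ and $\delta=1$, and \eqref{eq:key} equals $\norm{u^TA}^2=B_0^2$.

\item Lower constant. By \eqref{eq:sv}, the term indexed by $I$ in \eqref{eq:key} is at least
\[
\big(\sigma_d^2(A[I])+\sigma_d^2(A[I^c])\big)\delta^2\ge A_0^2\delta^2 .
\]
For the pairs in part 2) we have $U=eu_1^T$ and $W=eu_2^T$, with $e=2$ for $\alpha_A$ and $e=(1,-1)^T$ for $\beta_A$. Thus $\delta=\norm{e}>0$, and the term indexed by $I_0$ equals $A_0^2\delta^2$.
\end{enumerate}
Finally, if $A_0=0$, each pair in part 2) gives two distinct orbits with the same image, so neither map is injective.
\end{proof}

\begin{rem}\label{rem:cp}
This proof does not use Theorem~\ref{th:main} or Corollary~\ref{cor:size}. It shows that each of $\alpha_A$ and $\beta_A$ is injective exactly when $A_0>0$, which is the complement property. So \eqref{eq:key} also yields the criterion of \cite{BCE} and a second proof of Theorem~\ref{th:main}.
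\end{rem}

\section{Conclusion}

The equivalence between phase retrievable frames and universal keys for $\R^{2\times d}$ rests on two facts about a pair of points: it is symmetric about its midpoint, and it is determined up to order by its underlying set. The Lipschitz constants agree because both encoders satisfy \eqref{eq:key}. The decomposition of \cite{BT} is needed for neither statement, although it remains useful for writing down an inverse of $\beta_A$.

Both facts about pairs fail for triples, and so does the equivalence. For $d\ge2$, a full spark frame of $2d-1$ vectors is phase retrievable, but it is never a universal key for $\R^{3\times d}$ \cite[Theorem 1.2]{LS}.

\end{document}
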